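# Learning Pareto manifolds with many objectives: How do the errors add up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, a trade-off between $K$ objectives is commonly learned by estimating each objective separately and then optimizing. Wegel et al. (2025a) bound the resulting error by $\sum_k\lambda_k\delta_k$, where $\lambda_k$ are the weights and $\delta_k$ the individual errors. We show that this sum can be replaced by $(\sum_k(\lambda_k\delta_k)^{4/3})^{3/4}$ when the objectives are smooth, independent stochastic gradients are available, and the $\delta_k$ are localized complexity radii. This gains a factor of up to $K^{1/4}$ without any similarity between the objectives, and it is optimal for every choice of weights and radii. We also prove a general lower bound that needs no dominant objective. For semi-supervised sparse regression, we determine the minimax rate for all weights and all $K$ up to a logarithmic factor, and show that separate fitting is polynomially suboptimal.

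## 1 INTRODUCTION

A single model often has to serve many populations, such as hospitals, regions or groups of users, and usually no model is best for all of them. *Multi-objective learning (MOL)* then aims at the minimizer $\vartheta_\lambda$ of a weighted sum of $K$ objectives. In high dimensions this is difficult, because $\vartheta_\lambda$ can be dense even if every objective has a sparse minimizer.

Wegel, Kovačević, Ţifrea and Yang (2025a), henceforth WKTY, address this by first estimating a structured parameter for each objective and then minimizing the estimated sum. Their main theorem shows that parameter errors $\delta_1,\dots,\delta_K$ lead to an error of order at most
$$\sum_{k=1}^K\lambda_k\delta_k. \tag{1}$$
They prove a matching lower bound when one term of (1) dominates the sum of the others. For balanced trade-offs their lower bound is zero, and (1) does not decrease with $K$, although the total amount of data grows. This leads to the question:

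> *Can a trade-off between many unrelated objectives be learned more accurately than any one of them?*

Our contributions are the following.

- We introduce a pooled estimator (Section 3) that replaces the $\ell_1$-norm in (1) by the $\ell_{4/3}$-norm (Theorem 1). The new bound is tight up to universal constants for all weights and radii (Theorem 2).
- We prove a general lower bound in terms of the $\ell_2$-norm, which removes the dominance condition for independent tasks (Theorem 3).
- For sparse regression, the main example of WKTY, we find the minimax rate up to a logarithm under their sample-size conditions (Theorem 4). Separate fitting misses this rate by a power of the dimension (Proposition 1).

## 2 SETTING AND NOTATION

Objective $k\in[K]$ is a differentiable function $\mathcal L_k(\cdot,\theta_k)$ on $\mathbb R^m$, where $\theta_k$ is a parameter of a distribution $\mathbb P^k\in\mathcal P_k$. Parameters lie in a finite-dimensional space with norm $\|\cdot\|$. For $\lambda$ in the simplex $\Delta^K$, let
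$$F(\vartheta,\boldsymbol\theta)=\sum_k\lambda_k\mathcal L_k(\vartheta,\theta_k),\qquad \vartheta_\lambda\in\arg\min_{\vartheta\in\mathbb R^m}F(\vartheta,\boldsymbol\theta).$$

The dataset $\mathcal D_k$ contains $n_k$ labeled and $N_k$ unlabeled independent samples from $\mathbb P^k$. We work in the multi-distribution setting: the $\mathcal D_k$ are independent, and the model is $\boldsymbol{\mathcal P}=\prod_k\mathcal P_k$. As in WKTY, the minimax error is
$$\mathfrak M_\lambda=\inf_{\widehat\vartheta}\sup_{\boldsymbol{\mathcal P}}\mathbb E\|\widehat\vartheta-\vartheta_\lambda\|_2 .$$

We write $\|\lambda\delta\|_p=(\sum_k(\lambda_k\delta_k)^p)^{1/p}$. The Gaussian width of a set is $w(S)=\mathbb E\sup_{u\in S}\langle u,Z\rangle$, where $Z\sim\mathcal N(0,\mathbf I)$. Talagrand's functional $\gamma_2(S)$ is defined for any norm and is of order $w(S)$ for the Euclidean norm (Appendix A). Constants $c,C$ and those hidden in $\lesssim$ are universal, except that they may depend on $b,B$ in the following example.

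**Example 1** (Sparse linear regression). Under $\mathbb P^k$, let $Y=\langle X,\beta_k\rangle+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$. Here $\beta_k\in\mathbb R^d$ is $s$-sparse and $\|\beta_k\|_2\le1$. The vector $X$ is $B^2$-sub-Gaussian with unknown $\Sigma_k=\mathbb EXX^\top\succeq b^2\mathbf I$. The objectives are the risks $\|\Sigma_k^{1/2}(\vartheta-\beta_k)\|_2^2+\sigma^2$, so
$$\vartheta_\lambda=\Sigma_\lambda^{-1}\sum_k\lambda_k\Sigma_k\beta_k,\qquad\Sigma_\lambda=\sum_k\lambda_k\Sigma_k .$$
We take $b^2\le1/2$, $B^2\ge3/2$, $\sigma\ge1$ and $1\le s\le d/3$, and write $L=\log(ed/s)$. The supports of the $\beta_k$ may be unrelated.

## 3 TWO ESTIMATORS

### 3.1 Known approach: fitting the objectives separately

The two-stage estimator $\widehat\vartheta^{\rm ts}_\lambda$ of WKTY minimizes $F(\cdot,\widehat{\boldsymbol\theta})$ for an estimate $\widehat{\boldsymbol\theta}$. We use their assumptions in the following form.

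**Assumption 1** (Regularity). There are sets $\widetilde\Theta_k\ni\theta_k$ such that $F(\cdot,\boldsymbol\theta')$ is $\mu$-strongly convex for all $\boldsymbol\theta'\in\prod_k\widetilde\Theta_k$. Moreover, for all $\vartheta$ in a known closed convex set $\mathcal V\ni\vartheta_\lambda$ and all $\theta,\theta'\in\widetilde\Theta_k$,
$$\|\nabla\mathcal L_k(\vartheta,\theta)-\nabla\mathcal L_k(\vartheta,\theta')\|_2\le\zeta\|\theta-\theta'\|.$$

For $\widehat\theta_k\in\widetilde\Theta_k$, Theorem 1 of WKTY is the bound
$$\|\widehat\vartheta^{\rm ts}_\lambda-\vartheta_\lambda\|_2\le\frac1\mu\|\nabla F(\vartheta_\lambda,\widehat{\boldsymbol\theta})\|_2\le\frac\zeta\mu\sum_k\lambda_k\|\widehat\theta_k-\theta_k\|. \tag{2}$$

One might hope that the errors average out if the first stage is tuned differently or debiased. The next result rules this out until $K$ exceeds $d/s$.

**Proposition 1** (Insufficiency of separate fitting). *In Example 1, let $X\sim\mathcal N(0,\mathbf I)$ with known covariance, $\lambda_k=1/K$ and $n_k=n\ge\sigma^2s$. If each $\widehat\beta_k$ is any function of $\mathcal D_k$, possibly depending on $K$, then $\widehat\vartheta^{\rm ts}_\lambda=K^{-1}\sum_k\widehat\beta_k$ satisfies*
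$$\sup_{\beta_1,\dots,\beta_K}\mathbb E\|\widehat\vartheta^{\rm ts}_\lambda-\vartheta_\lambda\|_2^2\gtrsim\frac{\sigma^2}n\min\Big\{s,\frac dK\Big\}.$$

The proof is in Appendix B.1.

### 3.2 A new pooled estimator

Suppose we want the average of $K$ vectors, and for each we have a confidence set and an unbiased noisy measurement. Averaging the sets does not increase their width, while averaging the measurements divides the noise by $\sqrt K$. The squared error of a projection is at most of order noise times width, which suggests a gain of $K^{1/4}$.

The following rule extends this idea to unequal noise levels and to sets that miss their targets.

**Definition 1** (Pooling). Let $S_1,\dots,S_K\subset\mathbb R^m$ be nonempty and compact. For $\mathbf x\in(\mathbb R^m)^K$, write $x_{>k}=\sum_{j>k}x_j$ and
$$\Phi(\mathbf x)=\sum_k\max_{u,u'\in S_k}\langle u-u',x_{>k}\rangle,\qquad|\mathbf x|=\sum_k\|x_k\|_2 .$$
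Given measurements $\mathbf z$, define $\operatorname{Pool}(\mathbf S,\mathbf z)=\sum_k\widehat u_k$, where
$$(\widehat{\mathbf u},\widehat{\mathbf r})\in\arg\min\Big\{\Phi(\mathbf z-\mathbf u-\mathbf r)+|\mathbf r|^2:\ u_k\in S_k,\ r_k\in\mathbb R^m\Big\}.$$

The function $\Phi$ is a seminorm, so this is a convex program when the sets are convex. It satisfies a deterministic bound, proved in Appendix B.2.

**Lemma 1.** *If $\mathbf z=\mathbf u+\mathbf r+\boldsymbol\xi$ with $u_k\in S_k$, then*
$$\Big\|\operatorname{Pool}(\mathbf S,\mathbf z)-\sum_k(u_k+r_k)\Big\|_2\le\Big(\sum_k\operatorname{diam}(S_k)^2\Big)^{1/2}+11\big(\sqrt{\Phi(\boldsymbol\xi)}+|\mathbf r|\big).$$

We apply this rule to gradients, which requires one more assumption.

**Assumption 2** (Smoothness and stochastic gradients). At the true parameters, $F(\cdot,\boldsymbol\theta)$ is $\nu$-smooth, where $\kappa:=\nu/\mu\ge2$ without loss of generality. There are known functions $\psi_k$ and constants $\sigma_k>0$ such that, for $Z\sim\mathbb P^k$, $\vartheta\in\mathcal V$ and $v\in\mathbb R^m$,
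$$\mathbb E\exp\langle v,\psi_k(\vartheta,Z)-\nabla\mathcal L_k(\vartheta,\theta_k)\rangle\le\exp(\sigma_k^2\|v\|_2^2/2).$$

For an expected loss, $\psi_k$ is the gradient of the loss at one sample.

**Definition 2.** Let $T=\lceil\kappa\log K\rceil$ and $\pi_t=(1-1/\kappa)^{T-t}/(4\kappa)$. The *pooled estimator* $\widehat\vartheta_\lambda^{\rm po}$ is computed as follows.

**Stage 1: Localization.** Use half of the labeled data, and any unlabeled data, to choose nonempty compact sets $\mathcal C_k\subset\widetilde\Theta_k$. Discard objectives with $\lambda_k=0$. Order the rest so that $n_k\gamma_2(\mathcal C_k)/(\lambda_k\sigma_k^2)$ is nondecreasing.

**Stage 2: Pooled descent.** Let $\vartheta^0$ be the projection onto $\mathcal V$ of $\widehat\vartheta_\lambda^{\rm ts}$, computed from arbitrary $\widehat\theta_k\in\mathcal C_k$. For $t=1,\dots,T$, let $z_k$ be the mean of $\lambda_k\psi_k(\vartheta^{t-1},\cdot)$ over $\lceil\pi_tn_k\rceil$ fresh samples, and set
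$$S_k=\{\lambda_k\nabla\mathcal L_k(\vartheta^{t-1},\theta):\theta\in\mathcal C_k\},\qquad\vartheta^t=\Pi_{\mathcal V}\big(\vartheta^{t-1}-\nu^{-1}\operatorname{Pool}(\mathbf S,\mathbf z)\big).$$
Return $\vartheta^T$.

Stage 2 uses at most $T+n_k/4$ samples of objective $k$, so it is well defined when $n_k\ge4T$.

## 4 THEORETICAL GUARANTEES

### 4.1 Main result

We describe each set by its *critical radius* and by how far it misses the truth:
$$\delta_k=\max\Big\{\operatorname{diam}(\mathcal C_k),\Big(\frac{\sigma_k\gamma_2(\mathcal C_k)}{\zeta\sqrt{n_k}}\Big)^{1/2}\Big\},\qquad\rho_k=\operatorname{dist}(\theta_k,\mathcal C_k).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n_k\ge4T$ for all $k$. Then, conditionally on Stage 1,*
$$\big(\mathbb E\|\widehat\vartheta^{\rm po}_\lambda-\vartheta_\lambda\|_2^2\big)^{1/2}\lesssim\frac\zeta\mu\Big(\kappa^{1/4}\|\lambda\delta\|_{4/3}+\|\lambda\rho\|_1\Big).$$

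We prove this in Appendix B.3. For singletons $\mathcal C_k=\{\widehat\theta_k\}$ we have $\delta_k=0$, and we recover (2) up to a constant. For sets that contain the truth, the $\ell_1$-term disappears. With equal weights and radii, the error is then of order $K^{-1/4}\delta$ in place of $\delta$.

The critical radius is the usual rate in standard models. For instance, let $\mathcal C_k\subset\mathbb R^d$ consist of the $s$-sparse vectors within Euclidean distance $\epsilon$ of an $s$-sparse estimate. Then $\gamma_2(\mathcal C_k)\lesssim\epsilon\sqrt{sL}$. Hence $\delta_k\lesssim\epsilon$ as soon as $\epsilon\gtrsim(\sigma_k/\zeta)\sqrt{sL/n_k}$, which is the Lasso rate.

### 4.2 Tightness and a minimax lower bound

Neither norm in Theorem 1 can be improved, whatever the weights and radii.

**Theorem 2.** *Fix any $K$, $\lambda\in\Delta^K$, sample sizes $n_k\ge1$, and numbers $\delta_k>0$, $\rho_k\ge0$. There are a Gaussian mean problem satisfying Assumptions 1 and 2 with $\mu=\zeta=1$, $\nu=2$, and known convex sets $\mathcal C_k$, such that:*

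1. *The critical radius of $\mathcal C_k$ and the minimax error for $\theta_k\in\mathcal C_k$ are both of order $\delta_k$.*
2. *Over the model $\{\operatorname{dist}(\theta_k,\mathcal C_k)\le\rho_k\text{ for all }k\}$, we have $\mathfrak M_\lambda\gtrsim\|\lambda\delta\|_{4/3}+\|\lambda\rho\|_1$.*

The proof is in Appendix B.4. The $\ell_1$-term also shows that some control of complexity is necessary: (1) cannot be improved from the sizes of the first-stage errors alone.

Theorem 2 concerns the hardest problem with given radii. Our next bound applies to every identifiable problem. Let $\underline\delta_k$ be the supremum, over finitely supported priors on $\mathcal P_k$, of the Bayes risk for estimating $\theta_k$ from $\mathcal D_k$ with loss $\|\widehat\theta_k-\theta_k\|$. By the minimax theorem, this equals the minimax error for dominated models with bounded parameter sets.

**Theorem 3.** *Suppose that, for all parameters in the model and all $\vartheta$, the function $F(\cdot,\boldsymbol\theta)$ is $\nu$-smooth and*
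$$\|\nabla\mathcal L_k(\vartheta,\theta)-\nabla\mathcal L_k(\vartheta,\theta')\|_2\ge\|\theta-\theta'\|/\eta_k'.$$
*Then*
$$\mathfrak M_\lambda\ge\frac1{4\nu}\Big(\sum_k(\lambda_k\underline\delta_k/\eta_k')^2\Big)^{1/2}.$$

The proof is in Appendix B.5. For Euclidean parameters, both hypotheses follow from the identifiability assumption of WKTY. Their Theorem 2 does not need a product model, but it subtracts the errors of all objectives except one, so it vanishes for two identical objectives with equal weights. By Theorem 3 and (2), an optimal first stage is rate-optimal at *every* $\lambda$ when $K$ and the regularity constants are bounded.

### 4.3 Application to Example 1

In Example 1 the gradients are only sub-exponential and the covariances are unknown. We therefore apply Lemma 1 directly. A single pooling step suffices, without sample splitting.

**Theorem 4.** *In Example 1, suppose $n_k\ge C_0\sigma^2sL$ and $n_k+N_k\ge C_0d$ for all $k$, where $C_0=C_0(b,B)$ is large enough. Fix any $\lambda\in\Delta^K$, order the objectives so that $\lambda_k^2/n_k$ is nonincreasing, and let*
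$$U=d\sum_k\frac{\lambda_k^2(1-\lambda_k)^2}{n_k+N_k}.$$
*Then*
$$\sum_k\frac{\sigma^2\lambda_k^2}{n_k}\min\{d,s(\sqrt k+L)\}+U\ \lesssim\ \mathfrak M_\lambda^2\ \lesssim\ \sum_k\frac{\sigma^2\lambda_k^2}{n_k}\min\{d,s\sqrt k\,L\}+U.$$
*The upper bound holds for the mean squared error of an estimator defined by convex programs.*

The proof is in Appendices B.6 and B.7. The two sides differ by a factor of at most $\min\{L,\sqrt K\}$. For $K\ge2$ objectives with equal weights and sample sizes, the squared errors compare as follows.

| Result | Squared error |
|---|---|
| Upper bound of WKTY (their Corollary 1) | $\frac{\sigma^2s\log d}{n}+\frac d{n+N}$ |
| Lower bound for separate fitting (Proposition 1) | $\frac{\sigma^2}n\min\{s,\frac dK\}$ |
| Minimax rate, up to a factor $L$ (Theorem 4) | $\frac{\sigma^2}n\min\{\frac s{\sqrt K},\frac dK\}+\frac d{K(n+N)}$ |

At $K\asymp d/s$ and with enough unlabeled data, pooling improves on every separate fit by a factor of order at least $\sqrt{d/s}/L$ in squared error.

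### 4.4 The cost of unknown covariances

WKTY show that unlabeled data is necessary for two objectives with equal weights. Theorem 4 identifies the cost as $U$ for all weights, with no logarithmic gap in this term. The covariance errors add in squares. The factor $(1-\lambda_k)^2$ makes the cost vanish at the vertices of the simplex, where $\vartheta_\lambda=\beta_k$. This sharpens their upper bound already for $K=2$.

## 5 RELATED WORK

Cortes et al. (2020) and Súkeník and Lampert (2024) give generalization bounds for MOL in terms of the complexity of the whole hypothesis class. Wegel et al. (2025b) extend the approach of WKTY to Bregman losses through pseudo-labeling and obtain localized rates. They also fit each task separately, so Proposition 1 covers their method for linear classes with known marginals. Wegel et al. (2026) study transfer to a new task from a known Pareto front.

Lee et al. (2017) average debiased Lasso estimates when all datasets share one sparse parameter. Collier and Dalalyan (2017) estimate a sum of Gaussian mean vectors, most of which are zero, and find that joint thresholding can beat entrywise thresholding polynomially. In our setting every summand may be nonzero, and no support is shared.

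Several ingredients come from earlier work. Bounding the error of a projection by a width is classical (Nikolov et al., 2013; Chatterjee, 2014; Plan et al., 2017), as are growing batch sizes (Friedlander and Schmidt, 2012). The first stage in Theorem 4 is a variant of the Dantzig selector (Candès and Tao, 2007) in the self-tuned style of Gautier and Tsybakov (2013). Proposition 1 uses the change-of-expectation method of Derumigny and Schmidt-Hieber (2023). The lower bound in Theorem 4 uses sparse mixtures, as in functional estimation (Collier et al., 2017), and adapts the covariance perturbation of WKTY.

## 6 CONCLUSIONS & FUTURE WORK

For independent objectives, errors of controlled complexity accumulate in the $\ell_{4/3}$-norm, and this exponent is optimal. Reaching it in sparse regression requires regularizing the objectives jointly.

Some questions remain open. Theorem 4 leaves a logarithmic gap for growing $K$. Our upper bounds hold for each fixed $\lambda$, as in the definition of $\mathfrak M_\lambda$, whereas (2) holds for all weights simultaneously. Finally, we do not treat objectives that share one sample, or regression with $n_k+N_k\ll d$.

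## A PRELIMINARIES

We use the following standard facts.

**(A.1)** By definition, $\gamma_2(S)=\inf\sup_{x\in S}\sum_{i\ge0}2^{i/2}\operatorname{dist}(x,A_i)$, where the infimum is over $A_i\subset S$ with $|A_0|=1$ and $|A_i|\le2^{2^i}$. A $\zeta$-Lipschitz map increases $\gamma_2$ by a factor of at most $\zeta$. In Euclidean space $\gamma_2(S)\asymp w(S)$. If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\tau^2\|v\|_2^2/2}$ for all $v$, then $\mathbb E\sup_{u,u'\in S}\langle u-u',\xi\rangle\lesssim\tau\gamma_2(S)$ (Vershynin, 2018, §§8.5–8.6).

**(A.2)** The set $\mathcal T_s=\{u\in\mathbb R^d:\|u\|_2\le1,\|u\|_1\le\sqrt s\}$ lies in twice the convex hull of the $s$-sparse vectors of norm at most one (Plan and Vershynin, 2013, Lemma 3.1). Taking a $1/2$-net on each support gives a subset $\mathcal A$ of the unit ball with $\mathcal T_s\subset4\operatorname{conv}\mathcal A$ and $|\mathcal A|\le\binom ds5^s\le e^{3sL}$. In particular, $w(\mathcal T_s)\lesssim\sqrt{sL}$.

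**(A.3)** If $f$ is $\mu$-strongly convex and $\nu$-smooth, then $x\mapsto x-\nabla f(x)/\nu$ is $(1-\mu/\nu)$-Lipschitz.

**(A.4)** Products of two sub-Gaussian variables are sub-exponential. If $R_i$ are independent and centered with sub-exponential norms at most $\varsigma$, then $\mathbb E\exp(t\sum_i\alpha_iR_i)\le\exp(Ct^2\varsigma^2\sum_i\alpha_i^2)$ for $|t|\le c/(\varsigma\max_i|\alpha_i|)$ (Vershynin, 2018, §§2.7–2.8).

**(A.5)** Let $\mathbf X$ have $n$ independent rows distributed as in Example 1, and let $A$ be a subset of the unit sphere. With probability at least $1-2e^{-x^2}$, we have $\sup_{u\in A}\big|\|\mathbf Xu\|_2-\sqrt n\|\Sigma^{1/2}u\|_2\big|\le C(w(A)+x)$ (Liaw et al., 2017; Vershynin, 2018, §9.1).

**(A.6)** Let $P_\beta$ be the law of $n$ labeled, and any number of unlabeled, samples with design $\mathcal N(0,\mathbf I)$. If $x=2n\|\beta-\beta'\|_2^2/\sigma^2\le1/2$, then $\chi^2(P_\beta\|P_{\beta'})=(1-x/n)^{-n/2}-1\le x$.

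For $Q\ge2$, let $\Omega(\ell,Q)$ be the set of concatenations of $\ell$ standard basis vectors of $\mathbb R^Q$. We pad these vectors with zeros when needed.

**Lemma A.1** (Assouad–Fano). *Let $\omega$ be uniform on $\Omega(\ell,Q)$. Suppose the data laws satisfy $\mathrm{KL}(P_\omega\|P_{\omega'})\le(\log Q)/8$ whenever $\omega,\omega'$ differ in one block. Then every randomized estimator satisfies $\mathbb E\|\widehat\omega-\omega\|_2\ge\sqrt\ell/8$.*

*Proof.* Round each block of $\widehat\omega$ to a nearest basis vector. Conditionally on the other blocks of $\omega$, a block is wrong with probability at least $1/5$. This follows from Fano's inequality if $Q\ge3$ and from Pinsker's inequality if $Q=2$. If $H$ blocks are wrong, then $\|\widehat\omega-\omega\|_2\ge\sqrt{H/2}\ge H/\sqrt{2\ell}$. Taking expectations finishes the proof. ∎

## B DEFERRED PROOFS

### B.1 Proof of Proposition 1

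We show that a small bias forces a large variance. Let $R$ be the supremum in the statement, which we may assume finite. Put $q=\lfloor d/s\rfloor$ and $t=\sigma/(2\sqrt n)$.

Draw $\beta$ with $s$ independent blocks of length $q$. Each block is zero with probability $1/2$ and otherwise uniform on the $2q$ vectors $\pm t\mathbf e_j$. Set all $\beta_k=\beta$, so that $\vartheta_\lambda=\beta$. Write $m_k(\beta)=\mathbb E_\beta\widehat\beta_k$ and $v_{kj}=\mathbb E\operatorname{Var}_\beta(\widehat\beta_{kj})$. Independence of the datasets gives $\sum_{k,j}v_{kj}\le K^2R$.

Fix one of the $sq$ coordinates $j$, and let $\beta^0$ be $\beta$ with the block of $j$ set to zero. Then $\mathbb E\operatorname{Var}_{\beta^0}(\widehat\beta_{kj})\le2v_{kj}$. By (A.6), $\chi^2(P_{\beta^0\pm t\mathbf e_j}\|P_{\beta^0})\le1/2$. The inequality $|\mathbb E_{P'}f-\mathbb E_Pf|^2\le\chi^2(P'\|P)\operatorname{Var}_Pf$ yields
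$$\mathbb E[\langle\beta,\mathbf e_j\rangle m_{kj}(\beta)]=\frac t{4q}\mathbb E\big[m_{kj}(\beta^0+t\mathbf e_j)-m_{kj}(\beta^0-t\mathbf e_j)\big]\le\frac t{2q}\sqrt{v_{kj}}.$$

Let $\bar m=K^{-1}\sum_km_k$. We have $\mathbb E\|\beta\|_2^2=st^2/2$ and $\|\bar m(\beta)-\beta\|_2^2\le R$. Applying Cauchy–Schwarz on each side gives
$$\frac{st^2}2-\sqrt{\frac{Rst^2}2}\le\mathbb E\langle\beta,\bar m(\beta)\rangle\le\frac t2\sqrt{\frac{sKR}q}.$$
Hence $R\gtrsim st^2\min\{1,q/K\}$, and $sq\ge d/2$ gives the claim. ∎

### B.2 Proof of Lemma 1

Put $e_k=\widehat u_k-u_k$, $f_k=\widehat r_k-r_k$ and $A^2=\Phi(\boldsymbol\xi)+|\mathbf r|^2$. Optimality gives $\Phi(\boldsymbol\xi-e-f)+|\widehat{\mathbf r}|^2\le A^2$. By the triangle inequality,
$$\Phi(e+f)\le2A^2,\qquad|f|\le2A.$$

Let $H=\max_{0\le i\le K}\|e_{>i}\|_2$, and let $i$ attain the maximum. Expanding the square,
$$H^2=\sum_{k>i}\|e_k\|_2^2+2\sum_{k>i}\langle e_k,(e+f)_{>k}\rangle-2\sum_{j>i}\langle e_{>i}-e_{>j-1},f_j\rangle.$$
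Since $\widehat u_k,u_k\in S_k$, the first term is at most $E^2:=\sum_k\operatorname{diam}(S_k)^2$, and the second is at most $2\Phi(e+f)$. The third is at most $4H|f|$ in absolute value.

Thus $H^2\le E^2+4A^2+8AH$, which implies $H\le E+10A$. The error in the lemma is at most $H+|\mathbf r|\le E+11A$. ∎

### B.3 Proof of Theorem 1

We bound the error of each pooled gradient and then sum over the iterations.

**The ordering.** Let $a_k=\lambda_k\sigma_k/\sqrt{n_k}$, $w_k=\lambda_k\zeta\gamma_2(\mathcal C_k)$, $\tau_k^2=\sum_{j>k}a_j^2$ and $x_k=(w_ka_k)^{2/3}$. Stage 1 makes $w_k/a_k^2$ nondecreasing. So if $w_k>0$ and $j>k$, then
$$a_j^2/x_j=(a_j^2/w_j)^{2/3}\le a_k^2/x_k.$$
It follows that $w_k\tau_k\le x_k(\sum_jx_j)^{1/2}$, which also holds if $w_k=0$. Since $w_ka_k\le\zeta^2\lambda_k^2\delta_k^2$,
$$\sum_kw_k\tau_k\le\Big(\sum_kx_k\Big)^{3/2}\le\zeta^2\|\lambda\delta\|_{4/3}^2. \tag{3}$$

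**One gradient.** Condition on everything before step $t$. Let $\bar\theta_k\in\mathcal C_k$ be closest to $\theta_k$. Write $z_k=u_k+r_k+\xi_k$, where
$$u_k=\lambda_k\nabla\mathcal L_k(\vartheta^{t-1},\bar\theta_k),\qquad u_k+r_k=\lambda_k\nabla\mathcal L_k(\vartheta^{t-1},\theta_k).$$
Assumption 1 gives $|\mathbf r|\le\zeta\|\lambda\rho\|_1$, $\operatorname{diam}(S_k)\le\zeta\lambda_k\delta_k$ and $\gamma_2(S_k)\le w_k$.

By Assumption 2 and independence, $\xi_{>k}$ is sub-Gaussian with variance proxy $\tau_k^2/\pi_t$. Hence (A.1) and (3) give $\mathbb E\Phi(\boldsymbol\xi)\lesssim\pi_t^{-1/2}\zeta^2\|\lambda\delta\|_{4/3}^2$. By Lemma 1 and $\|\lambda\delta\|_2\le\|\lambda\delta\|_{4/3}$, the pooled gradient has root mean squared error at most
$$\epsilon_t=C\zeta\big(\pi_t^{-1/4}\|\lambda\delta\|_{4/3}+\|\lambda\rho\|_1\big).$$

**The iteration.** Let $R_t^2=\mathbb E\|\vartheta^t-\vartheta_\lambda\|_2^2$. The projection is nonexpansive and fixes $\vartheta_\lambda$. Thus (A.3) and Minkowski's inequality give $R_t\le(1-1/\kappa)R_{t-1}+\epsilon_t/\nu$. By (2) and Hölder's inequality,
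$$R_0\le\frac\zeta\mu\big(K^{1/4}\|\lambda\delta\|_{4/3}+\|\lambda\rho\|_1\big).$$
Finally,
$$(1-\tfrac1\kappa)^T\le\tfrac1K,\qquad\sum_t(1-\tfrac1\kappa)^{T-t}\le\kappa,\qquad\sum_t(1-\tfrac1\kappa)^{T-t}\pi_t^{-1/4}\le\tfrac43\kappa(4\kappa)^{1/4}.$$
Unrolling the recursion and using $\kappa/\nu=1/\mu$ proves the theorem. ∎

### B.4 Proof of Theorem 2

We choose the sparsities to match the weights and apply Lemma A.1 three times. Let $x_k=(\lambda_k\delta_k/\|\lambda\delta\|_{4/3})^{2/3}$, so that $\sum_kx_k^2=1$. Take a large even $Q\ge\sqrt K$, and set $m=Q^2$ and $s_k=\max\{1,\lceil Qx_k\rceil\}$. Then $s_k\le Q$ and $\sum_ks_k^2\le4Q^2$. Define
$$\mathcal L_k=\tfrac12\|\vartheta-\theta_k\|_2^2,\qquad\mathbb P^k=\mathcal N(\theta_k,\sigma_k^2\mathbf I_m),\qquad\sigma_k^2=\frac{n_k\delta_k^2}{s_k\log Q},\qquad\mathcal C_k=\delta_k\mathcal T_{s_k}\subset\mathbb R^m,$$
with no unlabeled data.

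The assumptions hold with $\mathcal V=\widetilde\Theta_k=\mathbb R^m$ and $\psi_k(\vartheta,Z)=\vartheta-Z$, and $\vartheta_\lambda=\sum_k\lambda_k\theta_k$. The set $\mathcal C_k$ has diameter $2\delta_k$, and $\gamma_2(\mathcal C_k)\lesssim\delta_k\sqrt{s_k\log Q}$ by (A.1) and (A.2). So its critical radius is of order $\delta_k$. The divergence between two data laws is
$$\mathrm{KL}=\sum_k\frac{s_k\log Q}{2\delta_k^2}\|\theta_k-\theta_k'\|_2^2.$$

**Individual errors.** Vary only $\theta_k=\delta_k\omega/(6\sqrt{s_k})\in\mathcal C_k$, with $\omega\in\Omega(s_k,Q)$. Changing one block costs $\mathrm{KL}=(\log Q)/36$, so the minimax error is at least $\delta_k/48$. The zero estimator has error at most $\delta_k$.

**The $\ell_{4/3}$-term.** Take a common $\omega\in\Omega(Q,Q)$ and $\theta_k=\delta_k\sqrt{s_k}\,\omega/(6Q)\in\mathcal C_k$. Changing one block costs at most $(\log Q)/9$. Therefore
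$$\mathfrak M_\lambda\ge\frac1{48}\sum_k\lambda_k\delta_k\sqrt{s_k/Q}\ge\frac1{48}\sum_k\lambda_k\delta_k\sqrt{x_k}=\frac{\|\lambda\delta\|_{4/3}}{48}.$$

**The $\ell_1$-term.** Take a common $\omega\in\Omega(Q^2/2,2)$ and $\theta_k=\rho_k\omega/Q$, so that $\|\theta_k\|_2\le\rho_k$. Changing one block costs at most $Q^{-1}\log Q\sum_k\rho_k^2/\delta_k^2$, which is below $(\log2)/8$ for large $Q$. Hence $\mathfrak M_\lambda\ge\|\lambda\rho\|_1/12$. ∎

### B.5 Proof of Theorem 3

We first show that uncertainty from independent groups of objectives adds in squares.

**Lemma B.1.** *Let $G_1,G_2,\dots$ be disjoint subsets of $[K]$. Take a finitely supported prior under which different groups are independent, the remaining distributions are fixed, and $F(\cdot,\boldsymbol\theta)$ is $\nu$-smooth. Given the data, let $\boldsymbol\theta'$ be an independent draw from the posterior. For an estimator $\widehat\vartheta$, put*
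$$V_l=\sum_{k\in G_l}\lambda_k\big(\nabla\mathcal L_k(\widehat\vartheta,\theta_k)-\nabla\mathcal L_k(\widehat\vartheta,\theta_k')\big).$$
*Then $\mathbb E\|\widehat\vartheta-\vartheta_\lambda\|_2\ge(4\nu)^{-1}\big(\sum_l(\mathbb E\|V_l\|_2)^2\big)^{1/2}$.*

*Proof.* We have $\sum_lV_l=\nabla F(\widehat\vartheta,\boldsymbol\theta)-\nabla F(\widehat\vartheta,\boldsymbol\theta')$. The two gradients have the same distribution, so smoothness and stationarity give $\mathbb E\|\sum_lV_l\|_2\le2\nu\,\mathbb E\|\widehat\vartheta-\vartheta_\lambda\|_2$.

The posterior factorizes over groups. Given the data, the $V_l$ are therefore independent and symmetric, and we may multiply them by independent random signs. For fixed vectors, a random signed sum $W$ satisfies $\mathbb E\|W\|_2^4\le3(\mathbb E\|W\|_2^2)^2$. Hölder's inequality then gives $\mathbb E\|W\|_2\ge(\mathbb E\|W\|_2^2/3)^{1/2}$. Together with Jensen's inequality,
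$$\sqrt3\,\mathbb E\Big\|\sum_lV_l\Big\|_2\ge\mathbb E\Big(\sum_l\|V_l\|_2^2\Big)^{1/2}\ge\Big(\sum_l(\mathbb E\|V_l\|_2)^2\Big)^{1/2}.$$
The claim follows since $2\sqrt3\le4$. ∎

To prove Theorem 3, use singleton groups. Then $\mathbb E\|V_k\|_2\ge\lambda_k\mathbb E\|\theta_k-\theta_k'\|/\eta_k'$. The draw $\theta_k'$ is a randomized estimator based on $\mathcal D_k$, so $\mathbb E\|\theta_k-\theta_k'\|$ is at least the Bayes risk. Now take the supremum over the $K$ priors. ∎

### B.6 Proof of Theorem 4: upper bound

We construct confidence sets, pool them, and solve a linear system. Discard objectives with $\lambda_k=0$, and write
$$D=sL\le d,\qquad M_k=n_k+N_k,\qquad a_k=\frac{\lambda_k\sigma}{\sqrt{n_k}},\qquad\delta_k=\sigma\sqrt{\frac D{n_k}}.$$
Let $(\mathbf X_k,y^k)$ be the labeled data and $\varepsilon^k$ its noise vector. Let $\widehat\Sigma_k$ be the sample second moment of all $M_k$ covariates, and let $\widehat\Sigma_\lambda=\sum_k\lambda_k\widehat\Sigma_k$.

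**Step 1: Confidence sets.** Let $h(v)=\max_{u\in\mathcal T_s}\langle u,v\rangle$ and $\Lambda=64/b^2$. Define
$$\widehat\beta_k\in\arg\min_{\|\beta\|_2\le1}\ \|\beta\|_1+\Lambda\sqrt s\,h\big(\mathbf X_k^\top(y^k-\mathbf X_k\beta)/n_k\big).$$
Put $v=\widehat\beta_k-\beta_k$, $\Gamma=\mathbf X_k^\top\mathbf X_k/n_k$ and $W=h(\mathbf X_k^\top\varepsilon^k/n_k)$. Optimality and $\|\beta_k\|_1-\|\widehat\beta_k\|_1\le2\sqrt s\|v\|_2-\|v\|_1$ give
$$\|v\|_1/\sqrt s+\Lambda h(\Gamma v)\le2\|v\|_2+2\Lambda W. \tag{4}$$

By (A.2), (A.5) and $n_k\ge C_0D$, with probability at least $1-2e^{-cn_k}$ we have $u^\top\Gamma u\ge b^2/2$ for all unit vectors $u\in4\mathcal T_s$. Work on this event. If $\|v\|_2>\Lambda W$, then (4) shows that $u=v/\|v\|_2$ lies in $4\mathcal T_s$ and that
$$u^\top\Gamma u\le4h(\Gamma u)\le16/\Lambda=b^2/4,$$
a contradiction. So $\|v\|_2\le\Lambda W$, and (4) gives $v\in4\Lambda W\mathcal T_s$.

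By (A.2) and (A.4) with $t=c\sqrt{n_kD}/\sigma$, we have $\mathbb E\exp(cDW/\delta_k)\le e^{CD}$. Hence, for a suitable constant $C_1$,
$$\mathbb P\big(W>(C_1+x)\delta_k\big)\le e^{-4D-cx}\qquad(x\ge0).$$

Set $\mathcal C_k=\widehat\beta_k+4\Lambda C_1\delta_k\mathcal T_s$ and $\rho_k=\operatorname{dist}(\beta_k,\mathcal C_k)$. On the event above, $\rho_k\le4\Lambda(W-C_1\delta_k)_+$, and always $\rho_k\le2$. Using $\delta_k^4\ge n_k^{-2}$ and $n_k\ge C_0D$, we obtain
$$\mathbb E\rho_k^4\lesssim\delta_k^4e^{-4D}+e^{-cn_k}\lesssim\delta_k^4e^{-4D}. \tag{5}$$

**Step 2: Covariances.** Let $\upsilon=\max_k\lambda_k/M_k\le1/(C_0d)$. The matrix $\widehat\Sigma_\lambda$ is a convex combination of independent rank-one matrices with weights at most $\upsilon$. By (A.4) and a $1/4$-net of the sphere,
$$\mathbb P\big(\|\widehat\Sigma_\lambda-\Sigma_\lambda\|_{\rm op}>x\big)\le2\cdot9^d\exp(-c\min\{x,x^2\}/\upsilon).$$
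Applied at the vertices of the simplex, this gives $\mathbb E\|\widehat\Sigma_k\|_{\rm op}^4\lesssim1$. It also shows that the event $\mathcal E=\{\widehat\Sigma_\lambda\succeq b^2\mathbf I/2\}$ satisfies
$$\mathbb P(\mathcal E^c)\le2e^{-c/\upsilon}\lesssim\upsilon^2\le\sum_ka_k^2. \tag{6}$$

**Step 3: Pooling.** Define
$$z_k=\lambda_k\mathbf X_k^\top y^k/n_k,\qquad\xi_k=z_k-\lambda_k\widehat\Sigma_k\beta_k,\qquad S_k=\lambda_k\widehat\Sigma_k\mathcal C_k.$$
Let $k_0$ be the largest $k\le K$ with $D\sqrt k\le d$. We pool the first $k_0$ objectives and use the others unchanged:
$$\widehat z=\operatorname{Pool}\big((S_k)_{k\le k_0},(z_k)_{k\le k_0}\big)+\sum_{k>k_0}z_k .$$

The $\xi_k$ are independent and centered. Apply (A.4) to $z_k-\lambda_k\Sigma_k\beta_k$ and to $\lambda_k(\widehat\Sigma_k-\Sigma_k)\beta_k$, and combine the bounds by Cauchy–Schwarz. For $\|u\|_2\le1$, this gives
$$\mathbb Ee^{t\langle u,\xi_k\rangle}\le e^{Ct^2a_k^2}\qquad\text{for }|t|\le c\sqrt{n_k}/a_k. \tag{7}$$
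In particular, $\mathbb E\|\sum_{k>k_0}\xi_k\|_2^2\lesssim d\sum_{k>k_0}a_k^2$.

For $k\le k_0$, write $\lambda_k\widehat\Sigma_k\beta_k=u_k+r_k$ with $u_k\in S_k$ and $\|r_k\|_2\le\lambda_k\|\widehat\Sigma_k\|_{\rm op}\rho_k$. We now bound the three terms of Lemma 1, with all indices restricted to $[k_0]$.

*Diameters.* Step 2 gives $\mathbb E\operatorname{diam}(S_k)^2\lesssim Da_k^2$.

*Remainders.* By (5) and Cauchy–Schwarz, $(\mathbb E\|r_k\|_2^2)^{1/2}\lesssim e^{-D}\sqrt Da_k$. Since $k_0\le(d/s)^2\le e^{2D}$, it follows that $\mathbb E|\mathbf r|^2\lesssim D\sum_ka_k^2$.

*Noise.* The vector $\xi_{>k}$ is independent of $\mathcal D_k$, and hence of $S_k$. Let $\tau_k^2=\sum_{k<j\le k_0}a_j^2$ for $k<k_0$, and $\tau_{k_0}=0$. Because $n_j\ge D$, the value $t=c\sqrt D/\tau_k$ is admissible in (7) for every $j>k$. Condition on $\mathcal D_k$ and apply the exponential maximal inequality to the at most $e^{3D}$ vectors in $\widehat\Sigma_k\mathcal A$, rescaled by $\|\widehat\Sigma_k\|_{\rm op}$. This yields
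$$\mathbb E\Big[\max_{u,u'\in S_k}\langle u-u',\xi_{>k}\rangle\Bigm|\mathcal D_k\Big]\lesssim\lambda_k\delta_k\|\widehat\Sigma_k\|_{\rm op}\sqrt D\,\tau_k=Da_k\tau_k\|\widehat\Sigma_k\|_{\rm op}.$$
Moreover, since $\sum_{k\le j}k^{-1/2}\le2\sqrt j$,
$$\sum_ka_k\tau_k\le\frac12\sum_k\Big(\sqrt k\,a_k^2+\frac{\tau_k^2}{\sqrt k}\Big)\le\frac32\sum_k\sqrt k\,a_k^2.$$

Combining these bounds with Lemma 1,
$$\mathbb E\Big\|\widehat z-\sum_{k=1}^K\lambda_k\widehat\Sigma_k\beta_k\Big\|_2^2\lesssim\sum_{k=1}^Ka_k^2\min\{d,D\sqrt k\}. \tag{8}$$

**Step 4: The estimator.** Set $\widehat\vartheta=\widehat\Sigma_\lambda^{-1}\widehat z$ on $\mathcal E$, and $\widehat\vartheta=0$ otherwise. Since $\|\vartheta_\lambda\|_2\le B^2/b^2$, (6) controls the contribution of $\mathcal E^c$. On $\mathcal E$, the identity $\sum_k\lambda_k\Sigma_k(\beta_k-\vartheta_\lambda)=0$ gives
$$\widehat\Sigma_\lambda(\widehat\vartheta-\vartheta_\lambda)=\Big(\widehat z-\sum_k\lambda_k\widehat\Sigma_k\beta_k\Big)+\sum_k\lambda_k(\widehat\Sigma_k-\Sigma_k)(\beta_k-\vartheta_\lambda).$$

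The first term is bounded in (8). The second is a sum of independent centered vectors, so its mean squared norm is at most $Cd\sum_k\lambda_k^2\|\beta_k-\vartheta_\lambda\|_2^2/M_k$. This is $O(U)$, because
$$\|\vartheta_\lambda-\beta_k\|_2=\Big\|\Sigma_\lambda^{-1}\sum_{j\ne k}\lambda_j\Sigma_j(\beta_j-\beta_k)\Big\|_2\le\frac{2B^2}{b^2}(1-\lambda_k).\qquad∎$$

### B.7 Proof of Theorem 4: lower bound

We keep the notation $a_k,M_k$ and apply Lemma B.1 to three priors with Gaussian covariates. It suffices to prove that $\mathfrak M_\lambda^2$ is at least a constant times each of
$$sL\sum_ka_k^2,\qquad\sum_ka_k^2\min\{d,s\sqrt k\},\qquad U.$$
In the first two steps $\Sigma_k=\mathbf I$, so that $\nu=2$ and $V_l=2\sum_{k\in G_l}\lambda_k(\beta_k'-\beta_k)$. The condition $n_k\ge C_0\sigma^2sL$ ensures $\|\beta_k\|_2\le1$.

**Step 1: Unknown supports.** Let $Q=\lfloor d/s\rfloor$ and $\beta_k=\sigma\sqrt{\log Q/(8n_k)}\,\omega_k$, with independent uniform $\omega_k\in\Omega(s,Q)$. Changing one block costs $\mathrm{KL}=(\log Q)/8$. For singleton groups, Lemma A.1 gives $\mathbb E\|V_k\|_2\gtrsim a_k\sqrt{sL}$. Lemma B.1 yields the first bound.

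**Step 2: Weak signals with common signs.** Consider a group $G$ of $g$ objectives, all with $a_k\ge a$. Put
$$q=\min\{\lfloor\sqrt g\rfloor,\lfloor d/s\rfloor\},\qquad\alpha=\frac q{72\sqrt g}.$$
Index $sq$ coordinates by $(i,j)\in[s]\times[q]$. Draw uniform signs $\omega_{ij}$ and uniform indices $J_{ki}\in[q]$, all independently, and set
$$\beta_k=\frac{\alpha\sigma}{\sqrt{n_k}}\sum_{i=1}^s\omega_{i,J_{ki}}\mathbf e_{i,J_{ki}}\qquad(k\in G).$$

We first show that the signs cannot be recovered. Fix $(i,j)$, and condition on all other signs and on all $J_{ki'}$ with $i'\ne i$. Given $\omega_{ij}=\pm1$, the datasets in $G$ are independent, and $\mathcal D_k$ has a density $P_\pm$ that is a uniform mixture of $q$ regression laws. The two mixtures differ only in one component, $f_+$ versus $f_-$.

Any two of these components have parameters at distance at most $2\alpha\sigma/\sqrt{n_k}$, so their $\chi^2$-divergence is at most $8\alpha^2$ by (A.6). Convexity of $x\mapsto1/x$ gives
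$$\chi^2(P_-\|P_+)=\frac1{q^2}\int\frac{(f_--f_+)^2}{P_+}\le\frac1{q^2}\max_f\int\frac{(f_--f_+)^2}{f}\le\frac{32\alpha^2}{q^2},$$
where $f$ ranges over the components of $P_+$. The KL divergence for the whole group is therefore at most $32/72^2$. By Pinsker's inequality, the total variation distance is at most $1/18$. So any guess of $\omega_{ij}$ is wrong with probability at least $17/36$.

Next, let $H_{ij}=|\{k\in G:J_{ki}=j\}|$, which is binomial with mean $g/q$. Chebyshev's inequality and $g\ge q^2$ give
$$\mathbb P\Big(H_{ij}<\frac g{4q}\Big)\le\frac{16(q-1)}{9g}\le\frac49 .$$
Coordinate $(i,j)$ of $\sum_{k\in G}\lambda_k\beta_k$ equals $\omega_{ij}$ times a number that is at least $\alpha aH_{ij}$. Hence any randomized estimator misses this coordinate by at least $a\sqrt g/288$ with probability at least $17/36-4/9=1/36$.

If $H\le sq$ counts such coordinates, then $\mathbb E\sqrt H\ge\mathbb EH/\sqrt{sq}\ge\sqrt{sq}/36$. Applying this to the posterior draw, the vector $V$ of this group satisfies
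$$(\mathbb E\|V\|_2)^2\gtrsim a^2gsq\gtrsim a^2g\min\{d,s\sqrt g\}.$$

Use this prior independently on $G_0=\{1\}$ and on $G_l=\{2^{l-1}+1,\dots,2^l\}$ for $2\le2^l\le K$. Set the remaining $\beta_k$ to zero. Since $a_k$ is nonincreasing, Lemma B.1 gives
$$\mathfrak M_\lambda^2\gtrsim\sum_{l:\,2^l\le K}2^la_{2^l}^2\min\{d,s2^{l/2}\}\gtrsim\sum_ka_k^2\min\{d,s\sqrt k\}.$$

**Step 3: Unknown covariances.** We split the objectives into two opposing sets. If some weight is at least $1/3$, let $A$ consist of that one index. Otherwise, choose $A$ greedily with total weight in $[1/3,2/3]$. Let $p=\sum_{k\in A}\lambda_k$. Put $(\epsilon_k,o_k)=(1,1-p)$ for $k\in A$, and $(\epsilon_k,o_k)=(-1,p)$ otherwise. In both cases, the opposing weight satisfies $o_k\ge(1-\lambda_k)/3$ for all $k$.

For independent uniform $\omega_k\in\Omega(\lfloor(d-1)/2\rfloor,2)$ and a small constant $c_1\le1/\sqrt5$, set
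$$\beta_k=\epsilon_k\mathbf e_1,\qquad\Sigma_k=\begin{pmatrix}1&v_k^\top\\v_k&\mathbf I\end{pmatrix},\qquad v_k=\frac{c_1\omega_k}{\sqrt{M_k}}.$$
Then $\|v_k\|_2\le c_1$, so the spectra lie in $[1/2,3/2]$ and we may take $\nu=3$. For such matrices, $\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|_F^2$. The labels add no divergence, since $\beta_k$ is fixed. Changing one block therefore costs at most $Cc_1^2\le(\log2)/8$. Lemma A.1 gives $\mathbb E\|v_k-v_k'\|_2\gtrsim\sqrt{d/M_k}$.

Write $\vartheta_\lambda=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\bar\epsilon=2p-1$. The stationarity equations are
$$x-\bar\epsilon=-\sum_k\lambda_k\langle v_k,y\rangle,\qquad y=-\sum_k\lambda_k(x-\epsilon_k)v_k.$$
Since $\sum_k\lambda_k|\bar\epsilon-\epsilon_k|=4p(1-p)$, they imply $|x-\bar\epsilon|\le c_1^2(|x-\bar\epsilon|+4p(1-p))$. Hence $|x-\bar\epsilon|\le p(1-p)$.

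Projecting the first coordinate $\widehat x$ of an estimator onto this interval does not increase its error. We may therefore assume
$$|\widehat x-\epsilon_k|\ge2o_k-p(1-p)\ge o_k\qquad\text{for all }k.$$
For singleton groups, the last $d-1$ coordinates of $V_k$ equal $2\lambda_k(\widehat x-\epsilon_k)(v_k-v_k')$. Consequently $\mathbb E\|V_k\|_2\gtrsim\lambda_k(1-\lambda_k)\sqrt{d/M_k}$, and Lemma B.1 gives $\mathfrak M_\lambda^2\gtrsim U$. ∎
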